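# Finding approximately sparsifying basis transforms for functions with bounded Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

A function of $d$ variables splits into low-dimensional summands if the graph of its mixed second derivatives has small degree. This may happen only after an orthogonal change of variables. We show that such a transform can be found approximately in polynomial time, assuming only that the Hessian has spectral norm at most one. Let $\mathrm{opt}$ be the smallest $L_2$ norm, divided by $\sqrt d$, of the mixed derivatives outside a graph with $sd$ edges, taken over all transforms and graphs. For fixed $s$ and $\varepsilon$, our algorithm reads $O(\log d)$ Hessians at random points, Gaussian or uniform in a ball. With high probability it returns a transform and a graph with error at most $7\,\mathrm{opt}^{1/3}+\varepsilon$ and with degree bounded in terms of $s$ and $\varepsilon$ alone. For the function without its quadratic part, we obtain the error $6\,\mathrm{opt}+\varepsilon$. No genericity or exact sparsity is required, the bounds are stable under arbitrary errors in the Hessians, and logarithmically many random Hessians are necessary. The proof rests on a basis-free characterization of approximate sparsity. The degree bound and the exponent of the running time grow quickly with $s/\varepsilon$.

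## 1 Introduction

Many methods for high-dimensional integration, optimization and inference work with representations

$$f(x)\approx\sum_{\mathbf u\in\mathcal S}f_{\mathbf u}(x_{\mathbf u}),$$

where $\mathcal S$ contains few and small subsets of $\{1,\dots,d\}$. The existence of such a representation depends on the coordinates. Good linear coordinates have therefore been sought in quasi-Monte Carlo integration [11], sparse optimization [12] and graphical models [2].

Ba, Melnyk, Wald and Steidl [1] formulated this task in terms of the *function graph*, in which $i$ and $j$ are adjacent if $\partial_{i,j}f\neq0$. From noisy derivatives at sample points, they look for $U\in O(d)$ such that the graph of $f_U:=f(U\cdot)$ has as few edges as possible. They separate the connected components by joint block diagonalization [14, 15] and minimize a nonconvex surrogate loss on each component. Their global guarantee concerns this surrogate, and it uses a grid whose size is exponential in the square of the component size. A connected graph, such as a lattice or an expander, gains nothing from the first of these steps.

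Efficient methods with error bounds are known for special patterns. These include functions of few linear forms [8], sums of ridge functions [9], joint diagonalization [10] and joint block diagonalization [5, 14]. The tensor methods in [13, 17] tolerate noise of constant size when they recover orthogonal rank-one terms, which corresponds to a graph without edges. General sparse interactions can be learned if the coordinates are known [21]. We are not aware of a published polynomial-time guarantee for general sparse graphs in an unknown basis.

In this paper, we give such a guarantee for all functions with $\|\nabla^2f\|\le1$. In this generality there is no distinguished basis to recover. For instance, $\sin x_1\cos x_2$ loses its edge under a rotation by $\pi/4$, so even the basis in which a function was constructed need not be the best one. We therefore compete with the best basis. Let $\mathrm{opt}_s(f)$ be the smallest normalized error that any transform attains with $sd$ edges, and let $f^\circ$ be $f$ without its quadratic part. For fixed $s$ and $\varepsilon$, Theorem 4.4 provides algorithms which use $O(\log d)$ random Hessians with noise level $\nu$ and polynomially many operations. With high probability, they return $V\in O(d)$ and a graph $\mathcal G$ such that

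$$\operatorname{err}(f^\circ_V,\mathcal G)\le 6\operatorname{opt}_s(f^\circ)+23\nu+\varepsilon\qquad\text{or}\qquad \operatorname{err}(f_V,\mathcal G)\le 7\big(\operatorname{opt}_s(f)+\nu\big)^{1/3}+\varepsilon,$$

respectively. The degree of $\mathcal G$ may be much larger than $s$, but its bound does not depend on $d$. Errors are measured on the scale $\sqrt d$. This suits functions in which a number of terms proportional to $d$ contribute comparably.

The main idea is a passage from single directions to whole bases. If a basis vector $u$ has few neighbors, then $\partial_uf$ depends on few variables. This is a property of $u$ alone, and tight frames of such directions can be found by convex optimization. We prove a converse: in *every* tight frame of such directions, the Hessian of $f^\circ$ is close to a matrix supported on a graph of bounded degree. The reason is that the entries of a bounded Hessian are only weakly correlated, which we derive from an inequality of Bellec and Zhang [3]. We then round the frame to an orthonormal basis and lose only a constant factor and an additive $\varepsilon$.

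**Outline of the paper.** Section 2 introduces the cost of a direction and proves the converse just described. In Section 3, we round frames to orthonormal bases. Section 4 contains the algorithm, the main theorem and the basis-free characterization. In Section 5, we show that the order $\log d$ of the sample size cannot be reduced. Technical proofs and the operation count are given in the appendix.

## 2 Sparse function graphs and directional derivatives

Let $d\ge2$ and $[d]:=\{1,\dots,d\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm. For a random matrix $Z$, we set $\|Z\|_2:=(\mathbb E\|Z\|_F^2)^{1/2}$. All projections are orthogonal, and $C$ denotes absolute constants.

A matrix is *$m$-sparse* if every row and every column has at most $m$ nonzero entries. A *pattern* is a symmetric set $\mathcal E$ of index pairs, and it is $m$-sparse if its indicator matrix is. The matrix $Z_{\mathcal E}$ agrees with $Z$ on $\mathcal E$ and vanishes elsewhere. The following assumption is in force throughout.

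**Assumption I:** The measure $\mu$ is the standard Gaussian measure on $\Omega=\mathbb R^d$ or the uniform distribution on a closed ball $\Omega$ around the origin. The function $f\in C^2(\Omega)$ satisfies $\|\nabla^2f(x)\|\le1$ for all $x\in\Omega$.

For $x\sim\mu$, let

$$H:=\nabla^2f(x),\qquad \bar H:=\mathbb EH,\qquad X:=H-\bar H,\qquad f^\circ(x):=f(x)-\tfrac12x^T\bar Hx .$$

Then $X=\nabla^2f^\circ(x)$ and $\mathbb EX^2\preceq I$. Since $\mu$ is rotation invariant, the Hessians of $f_U$ and $f^\circ_U$ have the same laws as $U^THU$ and $U^TXU$.

**Definition 2.1** (Error of a graph). For a function $g$ with bounded Hessian and a graph $\mathcal G$ on $[d]$, let

$$\operatorname{err}(g,\mathcal G):=\Big(\frac1d\sum_{i\ne j,\ i\not\sim j}\|\partial_{i,j}g\|_{L_2(\mu)}^2\Big)^{1/2},$$

where the sum runs over ordered nonadjacent pairs. We denote by $\operatorname{opt}_s(g)$ the minimum of $\operatorname{err}(g_U,\mathcal G)$ over all $U\in O(d)$ and all graphs with at most $sd$ edges.

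We always have $\operatorname{err}(f^\circ_U,\mathcal G)\le\operatorname{err}(f_U,\mathcal G)\le1$. In the Gaussian case, this error controls the ANOVA decomposition $g=\sum_{\mathbf u}g_{\mathbf u}$ by a standard computation.

**Proposition 2.2.** *Let $\mu$ be Gaussian and let $\mathcal C$ be the set of cliques of $\mathcal G$, including the empty set and the singletons. Then*

$$\Big\|g-\sum_{\mathbf u\in\mathcal C}g_{\mathbf u}\Big\|_{L_2(\mu)}\le\sqrt{d/2}\;\operatorname{err}(g,\mathcal G).$$

*If $\mathcal G$ has maximum degree $\Delta$, the sum has at most $2^\Delta d+1$ terms, each with at most $\Delta+1$ variables.*

*Proof.* Let $\hat g_\alpha$ be the coefficients of $g$ in the orthonormal Hermite basis. For $i\neq j$,

$$\sum_{\mathbf u\supseteq\{i,j\}}\|g_{\mathbf u}\|_{L_2}^2=\sum_{\alpha_i,\alpha_j\ge1}\hat g_\alpha^2\le\sum_\alpha\alpha_i\alpha_j\hat g_\alpha^2=\|\partial_{i,j}g\|_{L_2}^2 .$$

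Every set that is not a clique contains a nonadjacent pair, which gives the estimate. A nonempty clique consists of a vertex and some of its neighbors, which gives the count. ∎

Next, we measure the quality of a single direction $v$. The vector $Xv$ is the gradient of $\partial_vf^\circ$, so the leading eigenvectors of $\mathbb E[Xvv^TX]$ span the active subspace [6] of this derivative.

**Definition 2.3** (Cost of directions and frames). For $r\in\mathbb N$ and $v\in\mathbb R^d$, let

$$c_r(v):=\min\big\{\mathbb E|(I-P)Xv|^2:\ P\text{ a projection of rank at most }r\big\}.$$

For $J\in\mathbb R^{D\times d}$ with rows $v_\beta^T$, let $c_r(J):=\sum_\beta c_r(v_\beta)$. We call $J$ a *frame* if $J^TJ=I$.

A *splitting* $\mathcal W=(W_j)_j$ is an orthogonal decomposition of $\mathbb R^d$, and we write $d_j:=\dim W_j$. A *$\mathcal W$-frame* is a frame whose rows are divided into groups, those of the $j$-th group lying in $W_j$. We set

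$$\tau_r(f,\mathcal W):=\inf\big\{(c_r(J)/d)^{1/2}:\ J\text{ a }\mathcal W\text{-frame}\big\}$$

and write $\tau_r(f)$ if $\mathcal W$ consists of the single space $\mathbb R^d$.

Nontrivial splittings will only be needed for the quadratic part of $f$. Consider the operator

$$T_v:\mathbb R^d\to L_2(\mu),\qquad T_vw:=w^TXv .$$

Then $c_r(v)$ is the sum of all but the $r$ largest eigenvalues of $T_v^*T_v=\mathbb E[Xvv^TX]$. Hence $c_r(J)^{1/2}$ is the Hilbert–Schmidt distance of the tuple $(T_{v_\beta})_\beta$ from the tuples of operators of rank at most $r$. The tuple is bilinear in $(X,J)$ and has norm $\|XJ^T\|_2$. Consequently,

$$c_r(J)^{1/2}\ \text{ is 1-Lipschitz in }J\text{ for }\|\cdot\|_F\text{ and, if }J\text{ is a frame, in }X\text{ for }\|\cdot\|_2. \tag{1}$$

A sparse graph yields a frame of small cost.

**Proposition 2.4.** *We have $\tau_r(f)^2\le\operatorname{opt}_s(f^\circ)^2+2s/r$.*

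*Proof.* Take an optimal pair $U=(u_1,\dots,u_d)$ and $\mathcal G$, and let $J=U^T$. If $i$ has degree less than $r$, we project onto the span of $u_i$ and its neighbors. This gives $c_r(u_i)\le\sum_{j\ne i,\,j\not\sim i}\mathbb E(u_j^TXu_i)^2$. There are at most $2sd/r$ other vertices, and each of them costs at most $1$. ∎

The converse requires the following lemma, which is proved in Appendix A. It is the only property of Hessians, apart from symmetry and boundedness, that the analysis of our algorithm uses.

**Lemma 2.5.** *For all $A\in\mathbb R^{d\times d}$, we have $\mathbb E\,(\operatorname{tr}(AX))^2\le18\,\|A\|_F^2$.*

**Theorem 2.6.** *Let $J\in\mathbb R^{D\times d}$ be a frame, $Y:=JXJ^T$ and $t>0$. Then there is a $(648\,r/t)$-sparse pattern $\mathcal E$ with*

$$\|Y-Y_{\mathcal E}\|_2^2\le\tfrac{12}5\big(c_r(J)+rtD\big).$$

*Proof.* Write $T_\beta:=T_{v_\beta}$. Among the $r$ leading left singular vectors of $T_\beta$, keep those whose squared singular value is at least $t$. Let $\Pi_\beta$ be the projection of $L_2(\mu)$ onto their span. Then

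$$\|(I-\Pi_\beta)T_\beta\|_F^2\le c_r(v_\beta)+rt\qquad\text{and}\qquad t\,\Pi_\beta\preceq T_\beta T_\beta^* . \tag{2}$$

We define

$$\mathcal E:=\{(\beta,\gamma):\ \|\Pi_\beta\Pi_\gamma\|>1/6\}.$$

First we show that $\mathcal E$ is sparse. For $\phi\in L_2(\mu)$, let $A:=\mathbb E[\phi X]$. Then $T_\beta^*\phi=Av_\beta$, so that $\sum_\beta|T_\beta^*\phi|^2=\|A\|_F^2$. By Lemma 2.5,

$$\|A\|_F^2=\mathbb E[\phi\operatorname{tr}(AX)]\le\sqrt{18}\,\|\phi\|_{L_2}\|A\|_F .$$

Thus $\sum_\beta T_\beta T_\beta^*\preceq18I$, and (2) gives $\sum_\gamma\Pi_\gamma\preceq(18/t)I$. For each $\beta$, it follows that

$$\sum_\gamma\|\Pi_\beta\Pi_\gamma\|^2\le\operatorname{tr}\Big(\Pi_\beta\sum_\gamma\Pi_\gamma\Big)\le\frac{18r}t .$$

At most $648\,r/t$ summands can exceed $1/36$.

Now let $(\beta,\gamma)\notin\mathcal E$. Then $\|\Pi_\beta+\Pi_\gamma\|\le1+\|\Pi_\beta\Pi_\gamma\|\le7/6$. Hence every $z\in L_2(\mu)$ satisfies

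$$\tfrac56\|z\|_{L_2}^2\le\|(I-\Pi_\beta)z\|_{L_2}^2+\|(I-\Pi_\gamma)z\|_{L_2}^2 .$$

We apply this to $z=Y_{\beta\gamma}=T_\beta v_\gamma=T_\gamma v_\beta$ and sum over the pairs. Since $J$ is a frame,

$$\tfrac56\|Y-Y_{\mathcal E}\|_2^2\le2\sum_{\beta,\gamma}\|(I-\Pi_\beta)T_\beta v_\gamma\|_{L_2}^2=2\sum_\beta\|(I-\Pi_\beta)T_\beta\|_F^2 .$$

The assertion follows from (2). ∎

**Example 2.7.** The theorem fails for general bounded random matrices. Let $A$ be a symmetric orthogonal matrix with entries $\pm d^{-1/2}$, and let $X=\pm A$ with equal probabilities. Then $c_1(I)=0$, but $\|X-X_{\mathcal E}\|_2^2\ge d-m$ for every $m$-sparse pattern.

## 3 From frames to basis transforms

We now replace a frame by an orthonormal basis. Orthogonalizing frame vectors directly could multiply the error by a large condition number. Instead, we orthogonalize only vectors built from an exactly sparse matrix, and align the result with $\mathbb R^d$ by one polar decomposition.

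### 3.1 Almost sparse diagonalization

Spectral projections of sparse matrices can be approximated by polynomials, see [4] for the case of a spectral gap. We avoid gaps by averaging over the cut points, an idea that goes back to Connes [22].

Given $w>0$ and $t\in[0,w)$, we call the intervals $I_j:=[t+jw,\,t+(j+1)w)$, $j\in\mathbb Z$, *windows* of width $w$.

**Lemma 3.1.** *Let $A,B\in\mathbb R^{n\times n}$ be symmetric with $\|B\|\le b$, where $b>0$. Let $w>0$ and $q\in\mathbb N$. There are windows $I_j$ of width $w$ and polynomials $p_j$ of degree at most $q$, nonnegative on $[-b,b]$ and with sum one, such that $E_j:=1_{I_j}(A)$ satisfy*

$$\sum_j\|E_j-p_j(B)\|_F^2\le\frac2w\Big(\sqrt n\,\|A-B\|_F+\frac{bn}{\sqrt q}\Big). \tag{3}$$

*Proof.* For $y\in[-b,b]$, let $\xi_y$ be the mean of $q$ independent variables with values $\pm b$ and expectation $y$. Then $p_j(y):=\mathbb P(\xi_y\in I_j)$ are polynomials of the required kind. By Jensen's inequality, $\sum_j(1_{I_j}(\lambda)-p_j(y))^2$ is at most twice the probability that $\lambda$ and $\xi_y$ lie in different windows. Its average over $t$ is therefore at most

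$$\frac2w\,\mathbb E|\lambda-\xi_y|\le\frac2w\Big(|\lambda-y|+\frac b{\sqrt q}\Big).$$

Let $\lambda_k$ and $y_l$ be the eigenvalues of $A$ and $B$, and let $\pi_{kl}$ be the squared inner products of corresponding orthonormal eigenvectors. Then $\sum\pi_{kl}=n$, and

$$\|g(A)-h(B)\|_F^2=\sum_{k,l}\pi_{kl}\,(g(\lambda_k)-h(y_l))^2$$

for all functions $g,h$. In particular, $\sum\pi_{kl}|\lambda_k-y_l|\le\sqrt n\,\|A-B\|_F$. Thus (3) holds on average over $t$, and hence for some $t$. ∎

The left-hand side of (3) is a step function of $t$ with at most $n+q+1$ jumps. If $A$ and $B$ are known, a suitable $t$ can be found by enumeration.

**Lemma 3.2.** *Let $B\in\mathbb R^{n\times n}$ be symmetric and $m$-sparse with $m\ge1$ and $\|B\|\le1$. Let $\eta\in(0,1/2]$. With $(n/\eta)^C$ operations one can compute $Q\in O(n)$, a diagonal matrix $\Lambda$ and an $(m+1)^{\eta^{-C}}$-sparse matrix $Q'$ such that*

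$$\|Q^TBQ-\Lambda\|\le\eta,\qquad\|Q-Q'\|_F\le\eta\sqrt n,\qquad\|Q'\|\le2/\sqrt\eta .$$

The proof is given in Appendix B. It selects columns of the spectral projections and orthogonalizes them, as Damle, Lin and Ying [7] do to construct localized orbitals.

### 3.2 Rounding of frames

In the next theorem, the matrix $\hat R$ plays the role of an estimate of $\mathbb ES^2$.

**Theorem 3.3.** *Let $J$ be a $\mathcal W$-frame with $Ld$ rows and let $\mathcal E$ be an $m$-sparse pattern, $m\ge1$. Set $Y:=JXJ^T$ and $S:=Y_{\mathcal E}$. Let $\hat R\succeq0$ be $m^2$-sparse with $\|\hat R\|\le m^2$. Assume that*

$$\|Y-S\|_2\le a\sqrt d\qquad\text{and}\qquad\big|\operatorname{tr}(P\hat R)^{1/2}-\|PS\|_2\big|\le\delta\sqrt d\quad\text{for all projections }P. \tag{4}$$

*Let $\varepsilon\in(0,1/2]$. From $J$, $\mathcal E$ and $\hat R$ one can compute, with $(dmL/\varepsilon)^C$ operations, a matrix $V\in O(d)$ with all columns in $\bigcup_jW_j$ and a graph $\mathcal G$ of maximum degree at most $\exp((mL/\varepsilon)^C)$ such that*

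$$\operatorname{err}(f^\circ_V,\mathcal G)\le(1+2\sqrt2)\,a+2\sqrt2\,\delta+\varepsilon .$$

*Proof.* Set $\eta:=\varepsilon^2/(25m^2L)$. The projection $P_0:=JJ^T$ is block diagonal with respect to the groups of rows, and its $j$-th block has rank $d_j$.

*Step 1: selection of $d$ almost sparse vectors.* Apply Lemma 3.2 to each diagonal block of $\hat R/m^2$. In the $j$-th block, keep the $d_j$ columns with the largest entries of $\Lambda$. Together they form a matrix $Q\in\mathbb R^{Ld\times d}$ with orthonormal columns. The corresponding sparse matrix $Q'$ satisfies $\|Q-Q'\|_F\le\eta\sqrt{Ld}$ and $\|Q'\|\le2/\sqrt\eta$.

Let $P_1:=QQ^T$. The trace of $\Lambda$ against a projection of rank $d_j$ is at most the sum of its $d_j$ largest entries. Comparing block by block, we get

$$\operatorname{tr}(P_0\hat R)\le\operatorname{tr}(P_1\hat R)+2m^2\eta d .$$

Since $(I-P_0)Y=0$, we have $\|(I-P_0)S\|_2\le a\sqrt d$. Using (4) for $I-P_0$ and for $I-P_1$, we obtain

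$$\|(I-P_1)Y\|_2\le\|(I-P_1)S\|_2+a\sqrt d\le\big(2a+2\delta+m\sqrt{2\eta}\big)\sqrt d . \tag{5}$$

*Step 2: alignment.* The $d\times d$ contraction $Q^TJ$ maps $W_j$ into the $d_j$ coordinates that belong to the $j$-th block. Blockwise polar decomposition gives $Q^TJ=V^TF$, where $V\in O(d)$ has its columns in $\bigcup_jW_j$ and $F=(J^TP_1J)^{1/2}$. The eigenvalues $\sigma_k$ of $F$ lie in $[0,1]$, so

$$(1-\sigma_k\sigma_l)^2\le1-\sigma_k^2\sigma_l^2\le(1-\sigma_k^2)+(1-\sigma_l^2).$$

Writing $X$ in an eigenbasis of $F$ yields

$$\|X-FXF\|_2^2\le2\operatorname{tr}\big((I-F^2)\,\mathbb EX^2\big)=2\|(I-P_1)Y\|_2^2 .$$

Moreover, $V^TFXFV=Q^TYQ$. With (4) and (5), we conclude that

$$\|V^TXV-Q^TSQ\|_2\le\big((1+2\sqrt2)a+2\sqrt2\,\delta+2m\sqrt\eta\big)\sqrt d . \tag{6}$$

*Step 3: the graph.* The matrix $\mathbb ES^2$ is positive semidefinite and $m^2$-sparse. Its diagonal entries are at most those of $\mathbb EY^2\preceq I$. Hence $\|\mathbb ES^2\|\le m^2$, and $\|SM\|_2\le m\|M\|_F$ for every fixed matrix $M$. Therefore

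$$\|Q^TSQ-Q'^TSQ'\|_2\le(1+\|Q'\|)\,m\,\|Q-Q'\|_F\le3m\sqrt{\eta Ld}. \tag{7}$$

Join $i\ne j$ in $\mathcal G$ if $Q'_{\beta i}Q'_{\gamma j}\ne0$ for some $(\beta,\gamma)\in\mathcal E$. The degree bound follows from the sparsity of $Q'$ and $\mathcal E$. The matrix $Q'^TSQ'$ vanishes at all nonadjacent pairs $i\neq j$. Adding (6) and (7) and inserting $\eta$ gives the assertion. ∎

## 4 Minimization of the error over $O(d)$

Let $x^{(1)},\dots,x^{(N)}$ be independent samples from $\mu$. We observe symmetric matrices $\tilde H_n$ with

$$\frac1N\sum_{n=1}^N\|\tilde H_n-\nabla^2f(x^{(n)})\|_F^2\le\nu^2d . \tag{8}$$

The errors may depend on the whole sample in any way, and $\nu$ need not be known. Clipping the eigenvalues of $\tilde H_n$ to $[-1,1]$ preserves (8), so we assume $\|\tilde H_n\|\le1$. We count real arithmetic operations, and charge polynomial cost for a spectral or singular value decomposition.

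### 4.1 Semidefinite relaxation

Let $\hat H$ be the mean of the $\tilde H_n$, and let $\hat X:=\tilde H_n-\hat H$ with $n$ uniform in $[N]$. Then $\mathbb E\hat X^2\preceq I$. We denote by $\hat c_r$ and $\hat T_v$ the objects of Section 2 for $\hat X$ in place of $X$. Thus $\hat T_v$ is the $N\times d$ matrix with rows $v^T(\tilde H_n-\hat H)/\sqrt N$.

For $r\in\mathbb N$ and an accuracy $\varepsilon\in(0,1/2]$, we fix

$$L:=\Big\lceil\frac2{\varepsilon^4}\Big\rceil,\qquad m:=\Big\lceil\frac{648\,r^2L^2}{\varepsilon^4}\Big\rceil,\qquad\zeta:=\frac{\varepsilon^2}{2m^2L},\qquad N:=\Big\lceil\frac{288\log(6d^3)}{\zeta^2}\Big\rceil . \tag{9}$$

The next two lemmas are proved in Appendix C.

**Lemma 4.1.** *With probability at least $1-1/d$ over the sample points, the following holds for all data satisfying (8). The error $\|\hat H-\bar H\|_F$ is at most $(\nu+\varepsilon)\sqrt d$, and so is the absolute difference between*

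*i) $\hat c_r(J)^{1/2}$ and $c_r(J)^{1/2}$,*

*ii) $\|\hat Y-\hat Y_{\mathcal E}\|_2$ and $\|Y-Y_{\mathcal E}\|_2$,*

*iii) $\|P\hat Y_{\mathcal E}\|_2$ and $\|PY_{\mathcal E}\|_2$.*

*In i), $J$ is any frame. In ii) and iii), $J$ is any frame with $Ld$ rows, $Y=JXJ^T$, $\hat Y=J\hat XJ^T$, $\mathcal E$ is any $m$-sparse pattern and $P$ is any projection.*

**Lemma 4.2.** *From a $\mathcal W$-frame $J_*$ one can compute a $\mathcal W$-frame $J$ with $Ld$ rows and $\hat c_r(J)^{1/2}\le\hat c_r(J_*)^{1/2}+2\varepsilon\sqrt d$. The cost is polynomial in $L$ and the size of $J_*$.*

The definition of $\hat c_r(v)$ involves a subspace of $\mathbb R^d$, and there are too many of these to enumerate. However, we may equally well project $\hat T_v$ from the left, where the dimension is only $N=O(\log d)$.

Let $\mathcal N$ be an $\varepsilon^2$-net, in the spectral norm, of the projections of rank at most $r$ in $\mathbb R^N$. For $\Pi\in\mathcal N$, define the symmetric matrix $A_\Pi$ by $v^TA_\Pi v=\|(I-\Pi)\hat T_v\|_F^2$. Since $\|\hat T_v\|_F\le|v|$, we have

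$$\hat c_r(v)\le\min_{\Pi\in\mathcal N}v^TA_\Pi v\le\hat c_r(v)+\varepsilon^2|v|^2 . \tag{10}$$

We consider the semidefinite program

$$\min\sum_{\Pi\in\mathcal N}\operatorname{tr}(A_\Pi M_\Pi)\quad\text{subject to}\quad M_\Pi\succeq0,\quad\sum_{\Pi\in\mathcal N}M_\Pi=I,\quad M_\Pi W_j\subseteq W_j\ \text{ for all }j. \tag{11}$$

Programs of this form are classical in quantum detection theory [23]. Nets over a low-dimensional factor are used for related tensor problems in [18].

> **Algorithm 1** (Relaxation and rounding)
>
> **Input:** matrices $\tilde H_n$, $n\in[N]$, splitting $\mathcal W$, rank $r$, accuracy $\varepsilon$.
>
> 1. Find a feasible point of (11) whose value is within $\varepsilon^2d$ of the minimum. Denote this value by $\hat\tau^2d$.
> 2. Write each $M_\Pi$ as a sum of at most $d$ terms $vv^T$ with $v\in\bigcup_jW_j$. These vectors form a $\mathcal W$-frame $J_*$. Shorten it to $J$ by Lemma 4.2.
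> 3. Set $\hat Y:=J\hat XJ^T$, $\ \mathcal E:=\{(\beta,\gamma):\mathbb E\hat Y_{\beta\gamma}^2\ge1/m\}$ and $\hat R:=\mathbb E(\hat Y_{\mathcal E})^2$.
> 4. Compute $V$ and $\mathcal G$ from $J$, $\mathcal E$ and $\hat R$ by Theorem 3.3.
>
> **Output:** $\hat\tau$, $V$, $\mathcal G$.

The algorithm needs at most $d^{(r/\varepsilon)^C}$ operations, see Appendix C.3.

### 4.2 Error analysis

**Theorem 4.3.** *On the event of Lemma 4.1, the output of Algorithm 1 satisfies, for every splitting $\mathcal W$,*

$$|\hat\tau-\tau_r(f,\mathcal W)|\le\nu+3\varepsilon\qquad\text{and}\qquad\operatorname{err}(f^\circ_V,\mathcal G)\le6\hat\tau+17\nu+40\varepsilon .$$

*The columns of $V$ lie in $\bigcup_jW_j$, and $\mathcal G$ has maximum degree at most $\exp((r/\varepsilon)^C)$.*

*Proof.* Given any $\mathcal W$-frame, assign each row $v$ to a minimizer $\Pi$ in (10), and let $M_\Pi$ be the sum of the assigned matrices $vv^T$. This is a feasible point of (11). Its value exceeds the empirical cost of the frame by at most $\varepsilon^2d$. Conversely, (10) gives $\hat c_r(J_*)\le\hat\tau^2d$. The first estimate now follows from Lemma 4.1 i).

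By Lemma 4.2 and Lemma 4.1 i), the frame $J$ satisfies $c_r(J)^{1/2}\le(\hat\tau+\nu+3\varepsilon)\sqrt d$. We apply Theorem 2.6 with $t=\varepsilon^2/(rL)$. It provides an $m_0$-sparse pattern $\mathcal E_0$, where $m_0=648\,r^2L/\varepsilon^2\le m\varepsilon^2/L$, with

$$\|Y-Y_{\mathcal E_0}\|_2\le\sqrt{12/5}\,(\hat\tau+\nu+4\varepsilon)\sqrt d .$$

The pattern $\mathcal E$ of the algorithm is $m$-sparse, because $\sum_\gamma\mathbb E\hat Y_{\beta\gamma}^2\le1$ for every $\beta$. The entries in $\mathcal E_0\setminus\mathcal E$ contribute at most $m_0Ld/m\le\varepsilon^2d$ to $\|\hat Y\|_2^2$. Hence

$$\|\hat Y-\hat Y_{\mathcal E}\|_2\le\|\hat Y-\hat Y_{\mathcal E_0}\|_2+\varepsilon\sqrt d .$$

We use Lemma 4.1 ii) for both patterns and Lemma 4.1 iii) for $\mathcal E$. This shows that (4) holds with

$$a=\sqrt{12/5}\,(\hat\tau+\nu+4\varepsilon)+2\nu+3\varepsilon,\qquad\delta=\nu+\varepsilon .$$

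As in Step 3 of the proof of Theorem 3.3, the matrix $\hat R$ is $m^2$-sparse with norm at most $m^2$. Theorem 3.3 gives the remaining assertions, since $\sqrt{12/5}<1.55$ and $2\sqrt2<2.83$. ∎

We can now prove our main result.

**Theorem 4.4.** *Let $s\ge1$ and $\varepsilon\in(0,1/2]$. For each of the two cases below, there is an algorithm which uses $N\le K\log d$ observations and at most $d^K$ operations, and returns $V\in O(d)$ and a graph $\mathcal G$ of maximum degree at most $\exp(K)$. For every $f$ satisfying Assumption I, the stated estimate holds with probability at least $1-1/d$ for all data satisfying (8).*

*i) With $K=(s/\varepsilon)^C$,*

$$\operatorname{err}(f^\circ_V,\mathcal G)\le6\operatorname{opt}_s(f^\circ)+23\nu+\varepsilon .$$

*ii) With $K=\exp((s/\varepsilon)^C)$,*

$$\operatorname{err}(f_V,\mathcal G)\le7\big(\operatorname{opt}_s(f)+\nu\big)^{1/3}+\varepsilon .$$

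*Proof.* i) Run Algorithm 1 with the trivial splitting, accuracy $\varepsilon_1:=\varepsilon/64$ and $r:=\lceil2s/\varepsilon_1^2\rceil$. Proposition 2.4 and Theorem 4.3 give $\hat\tau\le\operatorname{opt}_s(f^\circ)+\nu+4\varepsilon_1$. The second estimate of Theorem 4.3 then gives the claim.

ii) Set

$$\varepsilon_1:=\varepsilon^3/1372,\qquad\Delta:=\lceil4s/\varepsilon_1^2\rceil,\qquad q:=\lceil\Delta^2/\varepsilon_1^2\rceil,\qquad r:=(\Delta+1)^{q+1}.$$

For every multiple $\delta\in(0,1]$ of $\varepsilon_1$, consider windows of width $w:=4\delta^{1/3}$. The nonzero spectral projections $E_j=1_{I_j}(\hat H)$ define a splitting, and at most $d+1$ different splittings occur as the windows are shifted. We run Algorithm 1 with accuracy $\varepsilon_1$ for each of them, always on the same data. We return the result with the smallest value of $6\hat\tau+w/2$. The bounds on samples, operations and degree follow from $r\le\exp((s/\varepsilon)^C)$.

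In each run, every column of $V$ lies in the range of some $E_j$. Hence $V^T\hat HV$ is within $w/2$ of a diagonal matrix in the spectral norm. By Lemma 4.1 and Theorem 4.3, every run satisfies

$$\operatorname{err}(f_V,\mathcal G)\le6\hat\tau+w/2+18\nu+41\varepsilon_1 . \tag{12}$$

It remains to exhibit one good run. Let $\delta$ be the smallest multiple of $\varepsilon_1$ with $\delta\ge\operatorname{opt}_s(f)+\nu+3\varepsilon_1$. Since $7(4\varepsilon_1)^{1/3}=\varepsilon$, it suffices to prove the bound $7\delta^{1/3}$. The error never exceeds $1$, so we may assume $\delta\le7^{-3}$.

For the analysis, we work in an optimal basis $e_1,\dots,e_d$ for $\operatorname{opt}_s(f)$. From an optimal graph, delete all edges at vertices of degree at least $\Delta$. There are at most $2sd/\Delta$ such vertices, and each row of $H$ has norm at most $1$. The remaining edges and the diagonal thus form a $\Delta$-sparse pattern $\mathcal E_*$ with

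$$\|\bar H-\bar H_{\mathcal E_*}\|_F^2+\|X-X_{\mathcal E_*}\|_2^2=\|H-H_{\mathcal E_*}\|_2^2\le\big(\operatorname{opt}_s(f)^2+\varepsilon_1^2\big)d .$$

The matrix $B:=\bar H_{\mathcal E_*}$ satisfies $\|B\|\le\Delta$ and $\|\hat H-B\|_F\le(\delta-\varepsilon_1)\sqrt d$. Lemma 3.1 with $A=\hat H$ gives windows of width $w=4\delta^{1/3}$ for which

$$\sum_j\|E_j-p_j(B)\|_F^2\le2\delta d/w .$$

Let $\mathcal W$ be the associated splitting. The vectors $E_je_i$ form a $\mathcal W$-frame, and

$$XE_je_i=X\big(E_j-p_j(B)\big)e_i+(X-X_{\mathcal E_*})\,p_j(B)e_i+X_{\mathcal E_*}\,p_j(B)e_i .$$

The last vector is supported on the at most $r$ vertices within distance $q+1$ of $i$. We use the projection onto these coordinates to estimate $c_r(E_je_i)$. Then we sum over $i$ and $j$, using $\mathbb EX^2\preceq I$ for the first term and $\sum_jp_j(B)^2\preceq I$ for the second. This yields

$$\tau_r(f,\mathcal W)\le\sqrt{2\delta/w}+\delta .$$

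By Theorem 4.3, the right-hand side of (12) for this run is at most

$$6\sqrt{2\delta/w}+\frac w2+6\delta+24\nu+59\varepsilon_1\le(3\sqrt2+2)\,\delta^{1/3}+30\,\delta\le7\delta^{1/3}.$$

For the selected run it is no larger. ∎

We also obtain a criterion for approximate sparsity which mentions neither an orthonormal basis nor a graph.

**Corollary 4.5.** *Let $f$ satisfy Assumption I, and let $r\in\mathbb N$, $s\ge0$ and $\varepsilon\in(0,1/2]$. With $s':=\exp((r/\varepsilon)^C)$, we have*

$$\tau_r(f)\le\operatorname{opt}_s(f^\circ)+\sqrt{2s/r}\qquad\text{and}\qquad\operatorname{opt}_{s'}(f^\circ)\le6\,\tau_r(f)+\varepsilon .$$

*Proof.* The first inequality follows from Proposition 2.4. For the second, apply Theorem 4.3 to exact data with accuracy $\varepsilon/58$. The event of Lemma 4.1 has positive probability. ∎

**Remark 4.6.** The number $\hat\tau$ can also certify that no good transform exists. For the trivial splitting, $\operatorname{opt}_s(f)\ge\operatorname{opt}_s(f^\circ)\ge\hat\tau-\nu-3\varepsilon-\sqrt{2s/r}$ on the event of Lemma 4.1.

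**Remark 4.7.** With the constants in (9), Algorithm 1 is not a practical method. We do not know whether the exponent of the running time can be made independent of $s$ and $\varepsilon$, or whether a constant factor is possible in Theorem 4.4 ii).

## 5 A lower bound on the number of Hessians

Logarithmically many random Hessians are needed even for exact data and for functions that are sums of univariate functions in some basis.

**Theorem 5.1.** *Let $N\le\frac12\log_2d$. Consider any method, possibly randomized, which receives independent points $x^{(n)}\sim\mu$ and the Hessians $\nabla^2f(x^{(n)})$, $n\in[N]$, and returns $V\in O(d)$ and a graph $\mathcal G$ with at most $d^{4/3}$ edges. Then there is a function $f=f^\circ$ satisfying Assumption I with $\operatorname{opt}_0(f)=0$ and*

$$\mathbb E\operatorname{err}(f_V,\mathcal G)^2\ge1-Cd^{-1/12}\sqrt{\log d}.$$

*Proof.* Let $\psi:\mathbb R\to[-1,1]$ be continuous and odd, with $\psi(x_1)=\operatorname{sign}x_1$ outside a set of $\mu$-measure at most $d^{-2}$. Let $g''=\psi$ and

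$$f(x):=\sum_{i=1}^dg(u_i^Tx),\qquad\text{so that}\qquad H=\sum_{i=1}^d\psi(u_i^Tx)\,u_iu_i^T .$$

We choose $U=(u_1,\dots,u_d)$ from the Haar measure on $O(d)$. It suffices to bound the error on average over $U$.

For fixed $U$, the coefficients $\psi(u_i^Tx)$ are centered and uncorrelated, with variance $\sigma^2\ge1-d^{-2}$. For $V=(v_1,\dots,v_d)$, the matrix $\Theta$ with entries $\Theta_{ki}:=(v_k^Tu_i)^2$ is doubly stochastic, and

$$\|\partial_{k,l}f_V\|_{L_2}^2=\sigma^2(\Theta\Theta^T)_{kl}.$$

These numbers sum to $\sigma^2d$. The diagonal and the edges cover at most $3d^{4/3}$ ordered pairs, and $\|\Theta\Theta^T\|_F\le\|\Theta\|_F$. By the Cauchy–Schwarz inequality,

$$\operatorname{err}(f_V,\mathcal G)^2\ge\sigma^2\big(1-\sqrt3\,d^{-1/3}\|\Theta\|_F\big). \tag{13}$$

Replacing $\psi$ by the sign function in the data changes them with probability at most $N/d$. We may therefore analyze the method on these modified data, at a loss of $N/d$.

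Fix the points and the random choices of the method. For $\omega\in\{\pm1\}^N$, let $K_\omega$ be the set of indices $i$ with $(\operatorname{sign}u_i^Tx^{(n)})_n=\omega$. Set

$$W_\omega:=\operatorname{span}\{u_i:i\in K_\omega\},\qquad W_\omega':=W_\omega\cap\{x^{(1)},\dots,x^{(N)}\}^\perp .$$

We condition on all $K_\omega$ and $W_\omega$, which determine the data and hence $V$. The map $U\mapsto(K_\omega,W_\omega)_\omega$ is equivariant under orthogonal maps that fix the points. Hence the conditional law of $U$ is invariant under $\prod_\omega O(W'_\omega)$.

For $i\in K_\omega$, write $u_i=u_i'+u_i''$ with $u_i'\in W_\omega'$ and $u_i''\perp W'_\omega$. Then

$$\sum_{i\in K_\omega}\sum_k(v_k^Tu_i'')^4\le\sum_{i\in K_\omega}|u_i''|^2=\dim W_\omega-\dim W'_\omega\le N .$$

Let $n':=\dim W'_\omega$. If $n'>0$, then, given its length, $u_i'$ is uniform on a sphere in $W'_\omega$. Thus the conditional expectation of $\sum_k(v_k^Tu_i')^4$ is at most $3|u_i'|^2/n'$. These bounds sum to $3$ over $K_\omega$. Using $(y+z)^4\le8(y^4+z^4)$, we obtain

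$$\mathbb E\|\Theta\|_F^2\le8(N+3)2^N\le8(N+3)\sqrt d .$$

Inserting this into (13) proves the claim. ∎

## Appendix A. Proof of Lemma 2.5

Let $z$ be a standard Gaussian vector and let $F:\mathbb R^d\to\mathbb R^d$ be Lipschitz with Jacobian $DF$. Bellec and Zhang [3, Theorem 2.2] proved that

$$\operatorname{Var}\big(\operatorname{div}F(z)\big)\le\mathbb E\operatorname{tr}\big(DF(z)^2\big)+\mathbb E|DF(z)^Tz|^2 .$$

For $F=AG$ with an $\ell$-Lipschitz map $G$, each term on the right is at most $\ell^2\|A\|_F^2$. Therefore

$$\operatorname{Var}\big(\operatorname{tr}(A\,DG(z))\big)\le2\ell^2\|A\|_F^2 . \tag{14}$$

The choice $G=\nabla f$ settles the Gaussian case.

For a ball, we may assume by scaling that the radius is one, and we normalize $\|A\|_F=1$. Write $x=\rho\theta$, where $\theta=z/|z|$ and $\rho$ is independent of $z$. Then $\mathbb E(1-\rho)^2\le2/d^2$ and $\mathbb E|A^T\theta|^2=1/d$. Define

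$$g_\rho(\theta):=\frac{\nabla f(\rho\theta)-\nabla f(0)}\rho,\qquad G_\rho(z):=|z|\,g_\rho(z/|z|).$$

We have $|g_\rho|\le1$ and $|g_\rho-g_1|\le(1-\rho)|g_\rho|+|\rho g_\rho-g_1|\le2(1-\rho)$. Further,

$$DG_\rho=H(I-\theta\theta^T)+g_\rho\theta^T,$$

so $DG_\rho\,DG_\rho^T\preceq2I$ and $G_\rho$ is $\sqrt2$-Lipschitz.

Let $Z:=\operatorname{tr}(A\,DG_\rho(z))$. By (14), $\operatorname{Var}(Z\mid\rho)\le4$. Gaussian integration by parts gives

$$\mathbb E[Z\mid\rho]=\mathbb E_z\big[z^TAG_\rho(z)\big]=d\,\mathbb E_\theta\big[\theta^TAg_\rho(\theta)\big].$$

This differs from its value at $\rho=1$ by at most $2\sqrt d\,(1-\rho)$. Hence $\operatorname{Var}Z\le4+8/d\le8$.

Finally, $Z-\operatorname{tr}(AH)=\theta^TA(g_\rho-H\theta)$ has second moment at most $4/d\le2$. The standard deviation of $\operatorname{tr}(AH)$ is thus at most $\sqrt8+\sqrt2=\sqrt{18}$. ∎

## Appendix B. Proof of Lemma 3.2

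We use the following case of the restricted invertibility theorem.

**Theorem B.1** ([19, Theorem 2]). *Let $z_1,\dots,z_n\in\mathbb R^k$ with $\sum_iz_iz_i^T=I$, and let $0<\alpha<1$. In deterministic polynomial time one can select at least $\lfloor(1-\alpha)^2k\rfloor$ of these vectors such that their Gram matrix is at least $(\alpha^2k/n)I$.*

*Proof of Lemma 3.2.* Set

$$\alpha:=\eta^3/200,\qquad k:=\lceil\alpha^{-4}\rceil,\qquad q:=\lceil64k^8\eta^{-6}\rceil .$$

If $n<1/\alpha$, we take an exact eigenbasis $Q=Q'$. Otherwise, Lemma 3.1 with $A=B$, $b=1$ and $w=\eta$ gives

$$\sum_j\|E_j-p_j(B)\|_F^2\le\frac{2n}{\eta\sqrt q}\le\frac{\eta^2n}{4k^4}. \tag{15}$$

We keep only the nonzero $E_j$. There are at most $4/\eta$ of them.

Let $n_j:=\operatorname{rank}E_j$. If $n_j\ge\alpha n$, we apply Theorem B.1 to the columns of $E_j$, regarded as vectors in its range. This gives a matrix $Z_j$ of at least $n_j-3\alpha n$ selected columns with $\alpha^3I\preceq Z_j^TZ_j\preceq I$. If $n_j<\alpha n$, we select no columns.

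Complete the columns of $Z_j(Z_j^TZ_j)^{-1/2}$ to an orthonormal basis of the range of $E_j$. Let $Q$ consist of all these bases, and let $\Lambda$ contain the corresponding midpoints of the windows. Then $\|Q^TBQ-\Lambda\|\le\eta$.

To construct $Q'$, we truncate the binomial series of $y^{-1/2}$ and set

$$h(y):=\sum_{i=0}^{k-1}4^{-i}\binom{2i}i(1-y)^i,\qquad\Phi(Z):=Z\,h(Z^TZ).$$

The coefficients decrease from $1$. Hence $0\le1-\sqrt y\,h(y)\le(1-y)^k$ on $[0,1]$, and

$$\|Z_j(Z_j^TZ_j)^{-1/2}-\Phi(Z_j)\|\le(1-\alpha^3)^k\le\alpha .$$

For contractions $Z$ and $Z'$, we have $\|\Phi(Z)\|\le1$. A telescoping sum gives

$$\|\Phi(Z)-\Phi(Z')\|_F\le\sum_{i<k}(2i+1)\,\|Z-Z'\|_F=k^2\|Z-Z'\|_F .$$

Let $Z_j'$ consist of the columns of the contraction $p_j(B)$ with the same indices as those of $Z_j$. We obtain $Q'$ from $Q$ by replacing $Z_j(Z_j^TZ_j)^{-1/2}$ with $\Phi(Z_j')$ and the completing columns with zero. There are at most $12\alpha n/\eta$ completing columns. With (15), we get

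$$\|Q-Q'\|_F\le\big(\sqrt{12\alpha/\eta}+\alpha+\eta/2\big)\sqrt n\le\eta\sqrt n .$$

Since $Q'$ is a concatenation of at most $4/\eta$ contractions, $\|Q'\|\le2/\sqrt\eta$. Finally, $Z_j'$ is $M$-sparse with $M=(m+1)^q$, so $Q'$ is $(4/\eta)(M+1)^{2k}$-sparse. Both $k$ and $q$ are polynomial in $1/\eta$, which gives the stated sparsity and operation count. ∎

## Appendix C. Algorithmic details

### C.1 Proof of Lemma 4.1

Consider $N$ independent copies of a random symmetric $n\times n$ matrix of norm at most one. By the matrix Hoeffding inequality [20, Theorem 1.3], their mean deviates from its expectation by more than $t$ in the spectral norm with probability at most $2n\exp(-Nt^2/32)$. We apply this with $t=\zeta/3$ to $H$, $H^2$ and $H\otimes H$. By (9), all three deviations are at most $\zeta/3$ with probability at least $1-1/d$. Together with (8), this gives the bound on $\hat H-\bar H$.

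Let $X'$ be defined like $\hat X$, but from the exact Hessians. On the above event,

$$\|\mathbb EX'^2-\mathbb EX^2\|\le\zeta\qquad\text{and}\qquad\|\mathbb E[X'\otimes X']-\mathbb E[X\otimes X]\|\le\zeta .$$

So passing from $X$ to $X'$ changes $\mathbb E[(a^TXb)(a'^TXb')]$ by at most $\zeta|a||b||a'||b'|$. The rows of a frame have length at most one. The squares of the three quantities in the lemma therefore change as follows.

i) The trace and each ordered eigenvalue of $\mathbb E[Xvv^TX]$ change by at most $\zeta|v|^2$. Hence $c_r(J)$ changes by at most $(r+1)\zeta d$.

ii) We have $\|Y-Y_{\mathcal E}\|_2^2=\operatorname{tr}\mathbb EX^2-\sum_{(\beta,\gamma)\in\mathcal E}\mathbb EY_{\beta\gamma}^2$. This changes by at most $(1+mL)\zeta d$.

iii) Each row of $\mathbb E(Y_{\mathcal E})^2$ involves at most $m^2$ moments $\mathbb E[Y_{\beta\gamma}Y_{\gamma\gamma'}]$. This symmetric matrix thus changes by at most $m^2\zeta$ in the spectral norm. Hence $\|PY_{\mathcal E}\|_2^2=\operatorname{tr}(P\,\mathbb E(Y_{\mathcal E})^2)$ changes by at most $m^2\zeta Ld$.

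By (9), each change is at most $\varepsilon^2d$, so the quantities themselves change by at most $\varepsilon\sqrt d$. Finally, $\|\hat X-X'\|_2\le\nu\sqrt d$, because centering is a contraction. All three quantities are 1-Lipschitz in the random matrix, the first one by (1). ∎

### C.2 Proof of Lemma 4.2

We use Maurey's empirical method [16]. From the $j$-th group of $J_*$, draw $Ld_j$ rows independently, choosing $v_\beta$ with probability $|v_\beta|^2/d_j$. Rescale all drawn rows to length $L^{-1/2}$ and collect them in $J_0$. The pair $(J_0^TJ_0,\hat c_r(J_0))$ has expectation $(I,\hat c_r(J_*))$. It is a sum of $Ld$ independent terms of squared norm at most $2/L^2$. Hence

$$\mathbb E\Big[\|J_0^TJ_0-I\|_F^2+\big(\hat c_r(J_0)-\hat c_r(J_*)\big)^2\Big]\le2d/L\le\varepsilon^4d .$$

The conditional expectations of this squared norm are explicit. By fixing the rows one at a time, we find deterministically a choice for which it is at most $\varepsilon^4d$.

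Polar decomposition within each group gives $J_0=J(J_0^TJ_0)^{1/2}$ with a $\mathcal W$-frame $J$, and

$$\|J-J_0\|_F=\|I-(J_0^TJ_0)^{1/2}\|_F\le\|I-J_0^TJ_0\|_F\le\varepsilon^2\sqrt d .$$

Since also $\hat c_r(J_0)\le\hat c_r(J_*)+\varepsilon^2d$, the assertion follows from (1). ∎

### C.3 Computational complexity

To construct $\mathcal N$, round orthonormal systems of at most $r$ vectors in $\mathbb R^N$ to a lattice of mesh $\varepsilon^2/(C\sqrt{rN})$ and take the projections onto their spans. The lattice points that occur lie in a ball of radius $2\sqrt r$ in $\mathbb R^{rN}$. A volume comparison gives $|\mathcal N|\le(Cr/\varepsilon^2)^{rN}$. By (9), $N\le(r/\varepsilon)^C\log d$, so that $|\mathcal N|\le d^{(r/\varepsilon)^C}$.

The program (11) has the strictly feasible point $M_\Pi=I/|\mathcal N|$, and its objective lies in $[0,d]$. An interior-point method reaches the required accuracy with a number of operations polynomial in $d$, $|\mathcal N|$ and $\log(1/\varepsilon)$. The frame $J_*$ has at most $d|\mathcal N|$ rows, and the remaining steps are polynomial in this number and in $r/\varepsilon$. Algorithm 1 therefore needs at most $d^{(r/\varepsilon)^C}$ operations.
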